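# KNOTS AND STRONG FACTORISATION EQUIVALENCE OF CHAIN GRAPHS

Claude

*Autonomous unpublished manuscript*

A discrete density factorises strongly with respect to a chain graph if it is a product of Markov kernels, one for each component, and each kernel factorises according to the respective closure graph. Studený, Roverato and Štěpánová characterised ordinary factorisation equivalence of chain graphs and left the strong case open. We introduce a configuration called a *knot* and prove that two chain graphs are strongly factorisation equivalent for all finite sample spaces iff they have the same underlying graph, complexes and knots. The same condition characterises equivalence for a single sample space in which every variable has sufficiently many values. Equivalence for all finite sample spaces is generated by an operation of *safe merging* components and its inverse, and deciding it is coNP-complete. The restriction on sample spaces cannot be dropped: for binary variables the condition is sufficient but not necessary.

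*Keywords:* chain graph, strong factorisation equivalence, Markov kernel, knot, safe merging components

*AMS Subject Classification:* 62H05, 68T30, 05C90

## 1. INTRODUCTION

Chain graphs, introduced by Lauritzen and Wermuth [8], can define a statistical model either through conditional independence or through factorisation. Frydenberg [2] proved that the two readings agree for strictly positive densities, and that two graphs are Markov equivalent exactly when they share the underlying graph and complexes. Factorisation of densities with zeros was treated by Lauritzen [6] and Studený [13].

Studený, Roverato and Štěpánová [14] noticed that, in the presence of zeros, Lauritzen's definition has two meanings. In *ordinary* factorisation, a conditional density may vanish identically at a parent configuration of probability zero. In *strong* factorisation it has to be a probability density at every parent configuration. This is a natural demand if components are viewed as mechanisms responding to their parents, as in [7]. The main result of [14], Theorem 16, says that Frydenberg's condition characterises ordinary factorisation equivalence. The authors showed by an example that it does not characterise strong factorisation equivalence, and posed the graphical characterisation of the latter as an open question.

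Later work has dealt with Frydenberg's equivalence. Peña [9] identified it with factorisation equivalence for regular Gaussian distributions, and Kashimura and Takemura [5] described it by standard imsets. Peña [10] also described inclusion of independence models by merging, splitting and adding edges. We know of no earlier answer to the question from [14].

Here we answer it for equivalence relative to all finite sample spaces, and relative to any sufficiently large one. The missing invariant is the set of *knots*, which generalise chordless cycles passing through two parents of a component. We also show that, unlike the ordinary equivalence, the strong one depends on the numbers of values of the variables. Hence no condition on the two graphs alone can characterise it for every non-trivial sample space. For small sample spaces we obtain a sufficient condition and a hardness result, but not a characterisation.

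### 1.1. Structure of the paper

Section 2 fixes the notation and states the former results we use. Section 3 introduces knots and a subgraph, the *core*, which locates them. The main result is Theorem 10 in Section 4. Section 5 describes the corresponding elementary operation. Section 6 treats small sample spaces and computational complexity. Five longer proofs are collected in the Appendix.

The results of Sections 3–6 are new as far as we know, but two proofs use borrowed ideas. The proof of Proposition 9 combines Tseitin's parity constraints [15] with a simple variant of the construction, due to Haight [4] and Ruzsa [12], of sets with many differences and few sums. Its use was suggested by the application of Haight's theorem to digraphs in [1]. The proof of Theorem 12 moves a block along a chain in the manner of Peña's algorithm [10].

## 2. BASIC CONCEPTS

### 2.1. Graphical concepts

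Graphs have *lines* $a - b$ and *arrows* $a\to b$. The *components* of a graph are the maximal sets of nodes connected by lines. A graph $H$ over a finite set $N$ is a *chain graph* if its components can be ordered into a *chain*, in which all arrows lead from earlier components to later ones. The set of parents of a component $C$ is denoted by $\mathrm{pa}_H(C)$.

The *underlying graph* arises by turning all arrows into lines. The *closure graph* $\bar H(C)$ is its induced subgraph for $C\cup \mathrm{pa}_H(C)$, with lines added between all pairs of parents. A *complex* is an induced subgraph $a\to c_1-\dots-c_s\leftarrow b$, $s\ge1$. For graphs with the same underlying graph, $H$ is *larger* than $G$, written $H\ge G$, if every arrow of $H$ is an arrow of $G$.

Let $F$ be an undirected graph. Its induced subgraph for a set $B$ is $F_B$, and $\mathrm{ne}_F(B)$ is the set of nodes outside $B$ having a neighbour in $B$. A *clique* is a maximal complete set. A path may consist of a single node.

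### 2.2. Two concepts of factorisation

Each $i\in N$ has a non-empty finite sample space $\mathsf X_i$. We put $\mathsf X_A=\prod_{i\in A}\mathsf X_i$ and write $p_A$ for the marginals of a density $p$. A function *factorises according to* an undirected graph if it is a product of non-negative potentials, each depending on a complete set only. It is *total on* $A$ if every configuration in $\mathsf X_A$ extends to a point of its support.

A *version* of the conditional density is any function $p_{A|B}$ with $p_{A\cup B}=p_B\cdot p_{A|B}$. It is *regular* if it is a density in $x_A$ for every $x_B$.

**Definition 1.** (See [14, Corollary 13 and Definition 2].) The class $\mathcal F(H)$ consists of the densities
$$p=\prod_C p_{C|\mathrm{pa}_H(C)},$$
where $C$ runs over the components of $H$ and each factor is a version that factorises according to $\bar H(C)$. If these versions can be chosen regular, then $p$ *factorises strongly*, and we write $p\in\mathcal F_*(H)$.

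Chain graphs $G,H$ are *strongly factorisation equivalent relative to* $\mathsf X_N$ if $\mathcal F_*(G)=\mathcal F_*(H)$. We write $G\approx H$ if this holds for all finite sample spaces.

By a *kernel* for $C$ we mean a function that factorises according to $\bar H(C)$ and sums to 1 over $x_C$ for every $x_{\mathrm{pa}_H(C)}$. In a product of kernels, one for each component, every factor is a version of the respective conditional density, as one sees by summing out the components in reverse order. So $\mathcal F_*(H)$ is the set of all such products.

**Lemma 1.** Let $p\in\mathcal F(H)$. Suppose that for every component $C$ one has $p_{C\cup \mathrm{pa}_H(C)}=g(x_{\mathrm{pa}_H(C)})\cdot f$, where $f$ factorises according to $\bar H(C)$ and is total on $\mathrm{pa}_H(C)$. Then $p\in\mathcal F_*(H)$.

*Proof.* Dividing $f$ by its sum over $x_C$ gives a kernel which is a version of $p_{C|\mathrm{pa}_H(C)}$. By [14, Proposition 10], if the product formula in Definition 1 holds for some versions, then it holds for all. □

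### 2.3. LWF equivalence and layers

We call two chain graphs *LWF equivalent* if they have the same underlying graph and complexes. Let $U,L$ be components with an arrow from $U$ to $L$. *Merging* them means turning all such arrows into lines. The merging is *feasible* if $\mathrm{pa}_H(L)$ is a complete set in $\bar H(U)$.

**Theorem 2.** ([2], [11]; see [14, Theorems 2 and 6, Lemmas 5 and 32].)

(a) Every LWF equivalence class has a largest graph $H_\infty$.

(b) Feasible merging of $U$ and $L$ in $H$ gives an LWF equivalent chain graph $H'$. Moreover, $\mathrm{pa}_{H'}(U\cup L)=\mathrm{pa}_H(U)$, and $\bar H(U)$ and $\bar H(L)$ are induced subgraphs of $\bar H'(U\cup L)$.

(c) If $G,H$ are LWF equivalent and $H\ge G$, then $H$ is obtained from $G$ by a sequence of feasible mergings.

**Theorem 3.** ([14, Theorem 16 and its proof].) If $G,H$ are LWF equivalent, then $\mathcal F(G)=\mathcal F(H)$. Conversely, if $|\mathsf X_i|\ge 2$ for all $i$ and $\mathcal F(G),\mathcal F(H)$ contain the same strictly positive densities, then $G,H$ are LWF equivalent.

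Let $M$ be a component of $H_\infty$ and $F=\bar H_\infty(M)$. For any $H$ in the class, $M$ is a union of components of $H$. List them as $C_1,\dots,C_k$ in the order of a chain, and put $C_0=\mathrm{pa}_{H_\infty}(M)$. We call $C_0,\dots,C_k$ the *layers* of $H$ in $F$. Theorem 2 gives, for $j\ge1$,
$$\bar H(C_j)=F_{C_j\cup \mathrm{pa}_H(C_j)},\qquad \mathrm{pa}_H(C_j)=\mathrm{ne}_F(C_j)\cap(C_0\cup\dots\cup C_{j-1}).\tag{1}$$
In particular, $\mathrm{pa}_H(C_j)$ is complete in $F$. This lets us compare LWF equivalent graphs inside one undirected graph.

## 3. KNOTS

### 3.1. The concept of a knot

**Definition 2.** Let $R,D$ be disjoint non-empty sets of nodes in an undirected graph $F$, with $R$ complete. Let $\mathcal K$ be a collection of cliques of $F_{R\cup D}$, none of which contains $R$. Put $\mathcal K^+=\mathcal K\cup\{R\}$, and let $\Gamma$ be the graph over $R\cup D$ joining two nodes iff some member of $\mathcal K^+$ contains both. We say that $\mathcal K$ *ties* $(R,D)$ if

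(i) every node of $R\cup D$ lies in at least two members of $\mathcal K^+$,

(ii) for every $K\in\mathcal K^+$, the set $(R\cup D)\setminus K$ is connected in $\Gamma$.

If such a collection exists, the pair $(R,D)$ is *knotted* in $F$, with *root* $R$ and *body* $D$. A *knot* of a chain graph $H$ is a pair $(R,D)$ which, for some component $C$, is knotted in $\bar H(C)$ and satisfies $R\subseteq \mathrm{pa}_H(C)$ and $D\subseteq C$.

Every member of $\mathcal K$ meets $D$. Thus $D$ is connected in $\Gamma$, $\mathrm{ne}_\Gamma(D)=R$ and $|R|\ge2$.

Any subcollection of $\mathcal K$ that gives the same $\Gamma$ also ties $(R,D)$. Indeed, a node of $D$ and its neighbours in $\Gamma$ cover two distinct cliques, so they do not fit into one member. We may therefore assume $|\mathcal K|\le |R\cup D|^2$.

By (1), the knots of $H$ with body in $M$ are the pairs knotted in $F=\bar H_\infty(M)$ such that
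$$\text{the body lies in one layer of } H \text{ and the root lies in earlier layers.}\tag{2}$$

**Example 1.** Take a chordless cycle of length at least four. Let $R$ be one of its lines and $D$ the set of its other nodes. The remaining lines tie $(R,D)$. So the chain graph with edges $c-d$ and $c\to a-b\leftarrow d$ has a knot, while the LWF equivalent undirected cycle has none. This accounts for Example 2 in [14].

**Example 2.** Let $F$ consist of a complete set $\{a,b,s,t\}$, two paths $s-c-c'-t$ and $s-d-d'-t$, and the lines $a-c$, $a-c'$, $b-d$, $b-d'$. The six triangles
$$asc,\quad acc',\quad ac't,\quad bsd,\quad bdd',\quad bd't$$
tie the pair with root $\{a,b\}$ and body $\{s,t,c,c',d,d'\}$. Yet no chordless cycle of length at least four contains the line $a-b$.

### 3.2. The core

Fix an undirected graph $F$, a complete set $R$ and a subgraph $\Gamma$ of $F$ with the same nodes. For a set of nodes $K$, let $\mathrm{acc}(K)$ be the set of nodes accessible from $R$ by a path in $\Gamma$ avoiding $K$. Let $\partial K$ be the set of those $v\in K$ that are accessible from $R$ by a path in $\Gamma$ meeting $K$ only in $v$. Then
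$$\partial K=(R\setminus \mathrm{acc}(K))\cup \mathrm{ne}_\Gamma(\mathrm{acc}(K)),\qquad \mathrm{acc}(\partial K)=\mathrm{acc}(K).\tag{3}$$

A complete set $Q$ of $F$ is *tight* for $\Gamma$ if $Q\subseteq\partial K$ for every complete set $K\supseteq Q$ of $F$. It is enough to check this for cliques $K$. Subsets of $R$ are always tight, and adding lines to $\Gamma$ preserves tightness. We call $\Gamma$ *stable* for $(F,R)$ if each of its lines lies in a tight set that is complete in $\Gamma$.

Put $\Gamma_0=F$, and let $\Gamma_{t+1}$ consist of the lines contained in a set that is tight for $\Gamma_t$. By induction the sequence decreases. Its limit is the *core* of $(F,R)$. Sets that are tight for the core are complete in it, so the core is stable. Again by induction, the core contains every $\Gamma$ in which each line lies in a set tight for $\Gamma$.

The *core of a chain graph* $H$ consists of those lines and arrows of $H$ which, for some component $C$, meet $C$ and occur in the core of $(\bar H(C),\mathrm{pa}_H(C))$. Arrows keep their directions.

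**Lemma 4.**

(a) Every tight set is contained in a tight set $\partial K$, where $K$ is a clique of $F$.

(b) If $\mathcal K$ ties $(R,D)$, then its graph $\Gamma$ is stable for $(F_{R\cup D},R)$.

(c) Let $\Gamma$ be stable for $(F,R)$, let $B\cap R=\emptyset$ and $S=\mathrm{ne}_\Gamma(B)$. Let $F'$ be a graph with $F'_{S\cup B}=F_{S\cup B}$, and let $R'\supseteq S$ be complete in $F'$ and disjoint from $B$. Then all lines of $\Gamma$ meeting $B$ belong to the core of $(F',R')$.

*Proof.* (a) Given a tight $Q$, choose a clique $K\supseteq Q$ with $\mathrm{acc}(K)$ minimal. Any clique $K'\supseteq\partial K$ contains $Q$ and satisfies $\mathrm{acc}(K')\subseteq \mathrm{acc}(\partial K)=\mathrm{acc}(K)$. So equality holds, and $\partial K'=\partial K$ by (3).

(b) Let $K\in\mathcal K$. By (ii), $\mathrm{acc}(K)$ is the whole complement of $K$. By (i), every node of $K\cap D$ has a neighbour there. So the clique $K$ equals $\partial K$ and is tight.

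(c) Let $\Gamma'$ consist of the lines in question. Each lies in a set $Q$ that is tight for $\Gamma$ and complete in it, so $Q\subseteq S\cup B$. Let $K\supseteq Q$ be complete in $F'$ and $v\in Q\cap B$. Some path in $\Gamma$ from $R$ to $v$ meets $K\cap(S\cup B)$ only in $v$. Its part starting at its last node outside $B$ is a path in $\Gamma'$ from $R'$ that meets $K$ only in $v$. Since $Q\setminus B\subseteq R'$, the set $Q$ is tight for $\Gamma'$ with respect to $(F',R')$. □

By (b) and (c), the lines of a knot's graph $\Gamma$ that meet its body belong to the core. Conversely, knots can be extracted from stable graphs.

**Proposition 5.** Let $\Gamma$ be stable for $(F,R)$, and let $B$ be connected in $\Gamma$ and disjoint from $R$. If $S=\mathrm{ne}_\Gamma(B)$ is non-empty and complete in $F$, then $(S,D)$ is knotted in $F$ for some $D\subseteq B$.

See Section A1 for the proof.

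## 4. CHARACTERISATION OF STRONG FACTORISATION EQUIVALENCE

### 4.1. Extending a factorisation

Knots are the only obstacle to completing a conditional density to a kernel.

**Proposition 6.** Let $R$ be complete in $F$, and let $f\not\equiv0$ factorise according to $F$. Suppose that $f$ is total on $S$ whenever $(S,D)$ is knotted in $F$, $S\subseteq R$ and $D\cap R=\emptyset$. Then $f=g(x_R)\cdot f'$, where $g\ge 0$, and $f'\ge f$ factorises according to $F$ and is total on $R$.

The proof is in Section A2. We apply this result layer by layer.

**Proposition 7.** Let $G,H$ be LWF equivalent, and let every knot of $H$ be a knot of $G$. Then $\mathcal F_*(G)\subseteq\mathcal F_*(H)$ for all finite sample spaces.

*Proof.* Let $p\in\mathcal F_*(G)$. Then $p\in\mathcal F(H)$ by Theorem 3. We verify the condition of Lemma 1 for a component $C$ of $H$. Put $R=\mathrm{pa}_H(C)$ and $F=\bar H_\infty(M)$, where $M\supseteq C$.

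**I.** *If $Z$ is a component of the graph obtained from $F$ by deleting $C\cup R$, then $\mathrm{ne}_F(Z)$ is complete.*

Otherwise two non-adjacent nodes of $C\cup R$ are joined by a chordless path with interior in $Z$. Suppose that the last layer of $H$ met by this path comes after $C$. By (1), a maximal stretch of the path in that layer is flanked by two adjacent nodes, which gives a chord. So the interior lies in layers before $C$. As $R$ is complete, one end of the path lies in $C$. Its neighbour on the path then belongs to $R$ by (1), a contradiction.

Let $F^+$ arise from $F$ by making every set $Z\cup \mathrm{ne}_F(Z)$ complete. By Step I, $F^+_{C\cup R}=\bar H(C)$. Let $B_0,\dots,B_m$ be the layers of $G$ in $F$, and put $W_j=B_0\cup\dots\cup B_j$ and $R_j=R\cap W_j$.

**II.** *For each $j$ one has $p_{W_j}=g_j(x_{R_j})\cdot f_j$, where $f_j$ factorises according to $F^+_{W_j}$ and is total on $R_j$.*

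Since $W_0$ is complete, any regular version of $p_{W_0\setminus R_0|R_0}$ serves as $f_0$. Let $j\ge1$, and let $k_j$ be the kernel of $p$ for $B_j$. Then $p_{W_j}=p_{W_{j-1}}k_j$. The function $f_{j-1}k_j$ factorises according to $F^+_{W_j}$ and is total on $R_{j-1}$.

Let $(S,D)$ be knotted in $F^+_{W_j}$, with $S\subseteq R_j$ and $D\cap R_j=\emptyset$. A node outside $C\cup R$ has a complete neighbourhood in $F^+$, so it cannot lie in a body. Hence $D\subseteq C$, and $(S,D)$ is a knot of $H$, and therefore of $G$. By (2), $S\subseteq R_{j-1}$. So Proposition 6 applies to $f_{j-1}k_j$ and $R_j$, and yields $f_j$.

Finally, sum $f_m$ over the variables outside $C\cup R$. Each $Z$ contributes a potential on the complete set $\mathrm{ne}_F(Z)$. The sum thus factorises according to $\bar H(C)$, and it is total on $R$, as required. □

### 4.2. Separating two models

The next lemma is our tool for excluding strong factorisation.

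**Lemma 8.** Let $p$ be a density and $C$ a component of $H$, and fix a configuration for $\mathrm{pa}_H(C)$. Suppose that for every $y\in\mathsf X_N$ extending it there are a set $K$ meeting $C$ and a point $z\in\mathsf X_N$ such that

(a) $p_{C\cup \mathrm{pa}_H(C)}$ vanishes at $z$,

(b) $z$ agrees with $y$ on every complete set of $\bar H(C)$ containing $K$,

(c) for every $v\in K$, some point of the support of $p$ differs from $z$ only at $v$.

Then $p\notin\mathcal F_*(H)$.

*Proof.* Otherwise let $k=\prod_L\psi_L$ be the kernel of $p$ for $C$. Choose an extension $y$ at which $k$ is positive. Each $\psi_L$ is positive at $y$ and on the support of $p$. So it is positive at $z$, by (b) if $K\subseteq L$ and by (c) if not. By (c) with $v\in K\cap C$, the marginal $p_{\mathrm{pa}_H(C)}$ is positive at $z$ too. This contradicts (a). □

Put $\tau(n)=2^{\ell\, 2^{\ell}}$, where $\ell=n^2$.

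**Proposition 9.** Let $G,H$ be LWF equivalent chain graphs over $N$ with different sets of knots. If $|\mathsf X_i|\ge\tau(|N|)$ for all $i$, then $\mathcal F_*(G)\ne\mathcal F_*(H)$.

The separating density is constructed in Section A3.

### 4.3. The main result

**Theorem 10.** For chain graphs $G,H$ over $N$, the following conditions are equivalent.

(A) $G\approx H$, that is, $\mathcal F_*(G)=\mathcal F_*(H)$ for all finite sample spaces.

(B) $\mathcal F_*(G)=\mathcal F_*(H)$ for some finite sample spaces with $|\mathsf X_i|\ge\tau(|N|)$ for all $i$.

(C) $G$ and $H$ have the same underlying graph, complexes and knots.

(D) $G$ and $H$ have the same underlying graph, complexes and core.

*Proof.* The implication (A)⇒(B) is trivial, and (C)⇒(A) follows from Proposition 7. Conditional densities of a strictly positive density are unique and regular. So (B) implies LWF equivalence by Theorem 3, and then (C) by Proposition 9.

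Assume (D), and let $(R,D)$ be a knot of $H$ with graph $\Gamma$. The lines of $\Gamma$ meeting $D$ correspond to edges of the common core. So $D$ is connected by lines in $G$, and every node of $R$ is a parent of a node of $D$ in $G$. By (2), $(R,D)$ is a knot of $G$. By symmetry, (C) holds.

Assume (C). Let $C$ be a component of $H$ and $\Gamma$ the core of $(\bar H(C),\mathrm{pa}_H(C))$. Nodes of tight sets are accessible from $\mathrm{pa}_H(C)$. So every line of $\Gamma$ meeting $C$ meets a component $B$ of $\Gamma_C$ for which $S=\mathrm{ne}_\Gamma(B)$ is non-empty. Let $C'$ be the last layer of $G$ meeting $B$.

By Proposition 5, $H$ has a knot with root $S$ and body in $B$. It is a knot of $G$, so $S$ lies in layers before $C'$. Take a component $B'$ of $\Gamma_{B\cap C'}$. Then $\mathrm{ne}_\Gamma(B')$ is a non-empty subset of $\mathrm{pa}_G(C')$, so Proposition 5 gives a knot of $G$ with this root and with body in $B'$. This is a knot of $H$, so its root misses $C$, which forces $B'=B$.

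Thus $B\subseteq C'$ and $S\subseteq \mathrm{pa}_G(C')$. By Lemma 4(c), the lines of $\Gamma$ meeting $B$ occur in the core of $G$, with the same types and directions as in $H$. By symmetry, (D) holds. □

**Remark.** Given the lists of cliques of the closure graphs, (D) can be tested in time polynomial in $|N|$ and the number of cliques. Indeed, by Lemma 4(a), only the sets $\partial K$ for cliques $K$ are needed to pass from $\Gamma_t$ to $\Gamma_{t+1}$, and there are at most $|N|^2$ rounds. LWF equivalence is tested by computing the largest graphs through feasible mergings.

## 5. SAFE MERGING COMPONENTS

**Definition 3.** A feasible merging of $U$ and $L$ is *safe* if no knot with body in $L$ has a root meeting $U$. The inverse operation is *safe splitting*.

By Lemma 4 and Proposition 5, an equivalent condition is that no arrow from $U$ to $L$ belongs to the core.

**Lemma 11.** Let $G,H$ be LWF equivalent and $H\ge G$. Then $\mathcal F_*(G)\subseteq\mathcal F_*(H)$, and $G\approx H$ iff every knot of $G$ is a knot of $H$. In particular, a feasible merging stays in the class of $\approx$ iff it is safe.

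*Proof.* By Theorem 2(b), the product of kernels for two feasibly merged components is a kernel for their union. With Theorem 2(c) this gives the inclusion. The second claim follows from Proposition 7 and Theorem 10. Finally, merging $U$ and $L$ destroys exactly the knots whose body lies in $L$ and whose root meets $U$. □

In contrast to Theorem 2(a), a class of $\approx$ need not have a largest graph.

**Example 3.** Take a complete set $\{a,b,c,h\}$, a path $a-d-e-b$ and lines $h-d$, $h-e$. Let $G$ and $H$ have this underlying graph and the chains $\{a,b\},\{c,h,d,e\}$ and $\{a,b,c\},\{h,d,e\}$, respectively. Neither has a complex.

The neighbourhood of $c$ is complete and contains $a$ and $b$, so $c$ occurs in no knot of either graph. Hence $G$ and $H$ have the same knots, and $(\{a,b\},\{d,e\})$ is one of them. However, a chain graph larger than both has a single component and no knot.

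So both operations may be needed to pass between equivalent graphs. Together they suffice, as we prove in Section A4.

**Theorem 12.** One has $G\approx H$ iff $G$ can be obtained from $H$ by a sequence of safe mergings and safe splittings.

## 6. LIMITS OF GRAPHICAL CHARACTERISATION

### 6.1. Dependence on sample spaces

The bound $\tau(|N|)$ in Theorem 10 cannot be replaced by 2.

**Proposition 13.** Let $F$ be the graph from Example 2. Let $H$ have underlying graph $F$ and the chain $\{a,b\},\,N\setminus\{a,b\}$. Then $F\not\approx H$, but $\mathcal F_*(F)=\mathcal F_*(H)$ whenever $|\mathsf X_s|=|\mathsf X_t|=2$.

*Proof.* The two chain graphs are LWF equivalent and only $H$ has a knot. So $F\not\approx H$, and $\mathcal F_*(H)\subseteq\mathcal F_*(F)$ by Lemma 11. Let $\mathsf X_s=\mathsf X_t=\{0,1\}$.

**I.** *A function $h$ that factorises according to the cycle $s-c-c'-t-s$ can be written as $g(x_s,x_t)\cdot h'$, where $g\ge0$, $h'$ factorises in the same way, and at least three pairs $(x_s,x_t)$ occur in the support of $h'$.*

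If $h\equiv0$, take $g=0$ and $h'=1$. Otherwise apply Proposition 6 with $R=\{s\}$ and then with $R=\{t\}$. This is possible because roots have at least two nodes. So we may assume that $h$ is total on $\{s\}$ and on $\{t\}$. The only case left is that exactly two pairs occur, say $(0,0)$ and $(1,1)$. Write
$$h=\varphi_0(x_s,x_t)\,\varphi_1(x_s,x_c)\,\varphi_2(x_c,x_{c'})\,\varphi_3(x_{c'},x_t),$$
with potentials that vanish outside the projections of the support.

If a value of $x_c$ or of $x_{c'}$ occurs with both pairs, then $(0,1)$ occurs in the support of $h'=\varphi_1\varphi_2\varphi_3$. Otherwise choose $x_c$ occurring with $(0,0)$ and $x_{c'}$ occurring with $(1,1)$, and reset $\varphi_2(x_c,x_{c'})$ to 1. This makes $(0,1)$ occur, and it changes $\varphi_1\varphi_2\varphi_3$ only over that pair, where $\varphi_0=0$. In both cases take $g=\varphi_0$.

**II.** *Every $p\in\mathcal F_*(F)$ belongs to $\mathcal F_*(H)$.*

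Apply Step I for each value of $x_a$, and to the other cycle for each value of $x_b$. This gives
$$p=\varphi(x_a,x_b,x_s,x_t)\,h_1(x_a,x_s,x_t,x_c,x_{c'})\,h_2(x_b,x_s,x_t,x_d,x_{d'}),$$
where $h_1$ admits at least three pairs $(x_s,x_t)$ for every $x_a$, and $h_2$ does so for every $x_b$. Two such sets of pairs intersect. So resetting $\varphi$ to 1 wherever $p_{\{a,b\}}=0$ makes the product total on $\{a,b\}$. Theorem 3 and Lemma 1 finish the proof. □

### 6.2. Complexity

Unless P = NP, knots cannot be replaced by a criterion that can be tested in time polynomial in $|N|$.

**Theorem 14.** Deciding whether $G\approx H$ is coNP-complete. For every fixed $q\ge2$, deciding strong factorisation equivalence relative to sample spaces with $|\mathsf X_i|=q$ is coNP-hard. Both hardness statements hold even if $G$ is undirected and $H$ has two components.

The reduction is described in Section A5.

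## CONCLUSIONS

For sufficiently large finite sample spaces, a strong factorisation model determines exactly the underlying graph, the complexes and the knots. The equivalence classes are connected by safe mergings and splittings, but may lack a largest member.

We have not tried to optimise $\tau$, and we do not know whether it can be replaced by a constant. An exact description of the equivalence for binary variables also remains open.

## APPENDIX: THE PROOFS

### A1. Proof of Proposition 5

Call $D\subseteq B$ *admissible* if, in the core $\Delta$ of $(F_{S\cup D},S)$, the set $D$ is connected and $\mathrm{ne}_\Delta(D)=S$. By Lemma 4(c), $B$ is admissible. Fix a minimal admissible $D$. Below, tightness, $\mathrm{acc}$ and $\partial$ refer to $\Delta$ and $(F_{S\cup D},S)$.

**I.** *If a tight set $Q$ meets $D$, then $\mathrm{acc}(Q)=(S\cup D)\setminus Q$.*

Put $Z=D\setminus(Q\cup \mathrm{acc}(Q))$. Then $\mathrm{ne}_\Delta(Z)\subseteq Q$, and $Q$ is complete in $\Delta$. So a path in $\Delta$ with both ends outside $Z$ remains a path after its nodes in $Z$ are omitted.

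Let $D'=D\setminus Z$ and $\Delta'=\Delta_{S\cup D'}$. It follows that every tight set disjoint from $Z$ is tight for $\Delta'$ with respect to $(F_{S\cup D'},S)$. Every line of $\Delta'$ lies in such a set: if it lies in a tight set meeting $Z$, then it lies in $Q$. Hence $\Delta'$ is contained in the core of $(F_{S\cup D'},S)$.

The same shortening of paths shows that $D'$ is connected in $\Delta'$. A node of $S$ with a neighbour in $Z$ lies in $Q$, so it has a neighbour in $Q\cap D\subseteq D'$. Thus $D'$ is admissible, and $Z=\emptyset$ by minimality.

**II.** *The collection $\mathcal K$ of maximal tight sets meeting $D$ ties $(S,D)$.*

Let $Q\in\mathcal K$. By Lemma 4(a), $Q=\partial K$ for a clique $K$ of $F_{S\cup D}$. The set $K$ is disjoint from $\mathrm{acc}(K)=\mathrm{acc}(Q)$, so $K=Q$ by Step I. Since $\partial Q=Q$ meets $D$, the set $\mathrm{acc}(Q)$ is non-empty, and so $S\not\subseteq Q$.

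The graph defined by $\mathcal K\cup\{S\}$ is $\Delta$. Every node lies on a line of $\Delta$ meeting $D$, and hence in some $Q\in\mathcal K$. A node of $Q\cap D\subseteq\partial Q$ has a neighbour outside $Q$, so it lies in a second member. This gives (i). Condition (ii) holds for $S$ by admissibility. It holds for $Q\in\mathcal K$ by Step I, because $S$ is complete in $\Delta$. □

### A2. Proof of Proposition 6

Let $\Omega$ be the support of $f$. Call a configuration for a set of nodes *old* if it is a projection of a point of $\Omega$, and *new* otherwise. Write $f=\prod_K\varphi_K$ over the cliques of $F$. As is standard (cf. [3]), we may take $\varphi_K$ to be positive exactly at old configurations.

Fix a new configuration $u$ for $R$. It suffices to find a factorising $f'\ge f$ that is positive at some extension of $u$, and equals $f$ at every $z$ with $z_R$ old. Indeed, such an $f'$ again satisfies the hypothesis, so the step can be repeated until the function is total on $R$. For $g$ we then take the indicator of the configurations that were old at the start.

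We use the sequence $\Gamma_t$ from Section 3.2, and indicate the graph by a subscript on $\mathrm{acc}$ and $\partial$. Call a complete set $Q$ *loose* if it is not tight for the core. For a loose $Q$, let $t(Q)$ be the least $t$ such that $Q$ is not tight for $\Gamma_t$. Choose a complete set $K(Q)\supseteq Q$ with
$$Q\not\subseteq\sigma(Q):=\partial_{t(Q)}K(Q).$$

**I.** *The map $\sigma$ has no cycle of loose sets.*

Suppose that $Q_{i+1}=\sigma(Q_i)$, with indices taken cyclically, and that $t=t(Q_1)$ is the largest of the $t(Q_i)$. As $\Gamma_t\subseteq\Gamma_{t(Q_i)}$, a path in $\Gamma_t$ from $R$ that avoids $Q_{i+1}$ also avoids $K(Q_i)\supseteq Q_i$. So $\mathrm{acc}_t(Q_{i+1})\subseteq \mathrm{acc}_t(Q_i)$, and all these sets coincide. By (3),
$$Q_2=\partial_tQ_2=\partial_tQ_3\subseteq Q_3=\sigma(Q_2),$$
a contradiction.

Let $\mathcal Y$ be the set of extensions $y$ of $u$ such that $y_Q$ is old for every $Q\not\subseteq R$ that is tight for the core.

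**II.** *The set $\mathcal Y$ is non-empty.*

Delete $R$ from the core, and consider a component $B$ whose set $S$ of neighbours in the core is non-empty. By Proposition 5 and the hypothesis, $u_S$ is old. Define $y_B$ by copying a point of $\Omega$ that extends $u_S$. Every tight set not contained in $R$ lies in one of these sets $B\cup S$, so the remaining values can be arbitrary.

**III.** *There is $y\in\mathcal Y$ such that, for every loose $Q$, if $y_Q$ is new then $y_{\sigma(Q)}$ is new.*

List the loose sets in order of non-increasing $t(Q)$. Choose $y\in\mathcal Y$ that lexicographically minimises the vector of indicators of "$y_Q$ is new". Suppose that $y_Q$ is new while $y_{\sigma(Q)}=\omega_{\sigma(Q)}$ for some $\omega\in\Omega$. Put $t=t(Q)$ and $A=\mathrm{acc}_t(K(Q))$. Let $y'$ equal $y$ on $A$ and $\omega$ elsewhere.

Then $y'=y$ on $A\cup\sigma(Q)\supseteq R$, and $y'_Q$ is old. A set complete in $\Gamma_t$ either lies in $A\cup\sigma(Q)$ or misses $A$, so its configuration is either unchanged or old. The sets preceding $Q$ in the list are complete in $\Gamma_t$, and so are the sets tight for the core. Thus $y'\in\mathcal Y$ has a smaller vector, a contradiction.

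For this $y$, reset $\varphi_K(y_K)$ to 1 for each clique $K$ with $y_K$ new. The resulting product $f'$ satisfies $f'\ge f$ and $f'(y)>0$.

**IV.** *If $f'(z)\ne f(z)$, then $z_R$ is new.*

We have $f'(z)>0$. So on each clique, and hence on each complete set, $z$ is either old or equal to $y$. Call a complete set $Q$ *marked* if $z_Q=y_Q$ and this configuration is new. Since $f'(z)\neq f(z)$, some clique is marked.

If $Q$ is marked and loose, then $z_{K(Q)}$ is new, so it equals $y_{K(Q)}$. By Step III, $\sigma(Q)$ is marked. By Step I, iterating $\sigma$ leads to a marked set that is tight for the core. As $y\in\mathcal Y$, this set lies in $R$. So $z_R$ is new. □

### A3. Proof of Proposition 9

Among the knots belonging to exactly one of the two graphs, choose $(R,D)$ with $|D|$ minimal. We may assume that it is a knot of $H$, with $D$ in a component $C$. Let $\mathcal K$ tie it, with $|\mathcal K|\le|N|^2$ and graph $\Gamma$. We construct $p\in\mathcal F_*(G)\setminus\mathcal F_*(H)$.

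Let $\mathbb A$ be the additive group of functions from the power set of $\mathcal K$ to $\mathbb Z_2$. For $K\in\mathcal K$, let $A_K$ consist of the functions that vanish on all subcollections containing $K$, together with those that vanish on all subcollections not containing $K$. Note that $0\in A_K$.

**I.** *Every element of $\mathbb A$ is a sum of two elements of $A_K$. The constant function $\mathbf 1$ is not of the form $\sum_{K\in\mathcal K}\alpha_K$ with $\alpha_K\in A_K$.*

For the first claim, split a function according to whether its argument contains $K$. For the second, let $\mathcal E$ consist of those $K$ for which $\alpha_K$ vanishes on all subcollections containing $K$. Then every $\alpha_K$ vanishes at $\mathcal E$.

For $v\in R\cup D$, consider the lists $(\xi_{v,K})$ of elements of $\mathbb A$ that are indexed by the members $K\in\mathcal K^+$ containing $v$ and have sum zero. There are at most $\tau(|N|)$ such lists. Fix a surjection from $\mathsf X_v$ onto them. A point $x\in\mathsf X_N$ then gives each $K\in\mathcal K^+$ the *charge*
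$$c_K(x)=\sum_{v\in K}\xi_{v,K}.$$
The charge depends on $x_K$ only, and all charges sum to zero. Put
$$\Omega=\{x\in\mathsf X_N:\ c_K(x)\in A_K\text{ for all }K\in\mathcal K\}.$$

**II.** *Let distinct $K,K'\in\mathcal K^+$ meet a set $Y$ connected in $\Gamma$, and let $\delta\in\mathbb A$. By changing values in $Y$ only, one can add $\delta$ to $c_K$ and $c_{K'}$ and keep the other charges.*

Take a path $v_1,\dots,v_s$ in $Y$ from $K_0=K$ to $K_s=K'$, and members $K_i\supseteq\{v_i,v_{i+1}\}$ for $0<i<s$. At each $v_i$, add $\delta$ to the entry indexed by $K_{i-1}$ and to the entry indexed by $K_i$. The intermediate changes cancel.

**III.** *The set $\Omega$ is the support of some $p\in\mathcal F_*(G)$.*

Work in $F=\bar H_\infty(M)$, where $M\supseteq C$. Assign each $K\in\mathcal K$ to the last layer of $G$ that it meets, and leave $R$ unassigned. As $K$ meets $D$, this layer is a component $C'$ of $G$, and $K$ is complete in $\bar G(C')$ by (1).

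For each component $C'$ of $G$, let $h_{C'}$ be the indicator that $c_K\in A_K$ for all $K$ assigned to $C'$. It suffices to show that $h_{C'}$ is total on $\mathrm{pa}_G(C')$. Normalising these functions then gives kernels whose product has support $\Omega$.

A member assigned to $C'$ meets some component $B$ of $\Gamma_{C'\cap(R\cup D)}$. We claim that $B$ also meets a member of $\mathcal K^+$ not assigned to $C'$. Granted this, Step II lets us make the charges assigned to $C'$ zero, one at a time, by changing values in $C'$ only. This proves totality.

Suppose that the claim fails. Then $B\subseteq D$, and $S=\mathrm{ne}_\Gamma(B)$ is a non-empty subset of $\mathrm{pa}_G(C')$. If $B=D$, then $S=R$ and $(R,D)$ is a knot of $G$, contrary to its choice. So $B\ne D$, and $S$ meets $D$ because $D$ is connected in $\Gamma$. Lemma 4(b) and Proposition 5 give a knot $(S,D')$ of $G$ with $D'\subseteq B$. Its root and its body both meet $C$, so it is not a knot of $H$. This contradicts the minimality of $|D|$.

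**IV.** *This density does not belong to $\mathcal F_*(H)$.*

We use Lemma 8. By (i), we can fix a configuration for $\mathrm{pa}_H(C)$ with $c_R=\mathbf 1$. Let $y$ extend it. By Step I, there is $K\in\mathcal K$ with $\delta:=c_K(y)\notin A_K$. For every other $L\in\mathcal K$, write $\delta=\alpha_L+\beta_L$ with $\alpha_L,\beta_L\in A_L$.

The set $Y=(R\cup D)\setminus K$ is connected in $\Gamma$ by (ii), and it meets $R$ and every such $L$. By Step II, we can change $y$ on $Y$ to get a point $z$ with $c_L(z)=\alpha_L$ for all these $L$.

Condition (a) holds because $c_K(z)=\delta$. Condition (b) holds because $K$ is a clique of $F_{R\cup D}$, so a complete set containing $K$ misses $Y$. For (c), let $v\in K$ and choose another member $L\in\mathcal K^+$ containing $v$. Change $z_v$ so as to add $\delta$ to $c_K$ and $c_L$. Then $c_K$ becomes 0, and $c_L$ becomes $\beta_L$ unless $L=R$. So the new point lies in $\Omega$. □

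### A4. Proof of Theorem 12

Sufficiency follows from Lemma 11. Let $G\approx H$. We transform $H$ into $G$ inside one component $M$ of $H_\infty$ at a time. Put $F=\bar H_\infty(M)$ and $C_0=\mathrm{pa}_{H_\infty}(M)$.

Let $\alpha$ be an ordered partition of $M$ into possibly empty blocks, regarded as preceded by $C_0$. The chain graph $H[\alpha]$ arises from $H$ by making the edges inside $M$ lines within blocks, and arrows from earlier to later blocks otherwise. Call $\alpha$ *perfect* if every component of $H[\alpha]$ in $M$ has a parent set that is complete in $F$.

**I.** *If $\alpha$ is perfect, then $H[\alpha]$ is LWF equivalent to $H_\infty$.*

Only complexes with inner nodes in $M$ need checking. The ends of such a complex of $H[\alpha]$ are adjacent in $F$ but not in the underlying graph. So they lie in $C_0$, and the complex is one of $H_\infty$.

Conversely, take such a complex of $H_\infty$, and a maximal stretch of it in the last block that it meets. The two nodes flanking this stretch are adjacent in $F$. So they are the ends of the complex, which is therefore a complex of $H[\alpha]$.

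Suppose now that the layers of $H$ are $C_0,C_1,\dots,C_k,E_1,\dots,E_s$, where $s\ge0$, and that the layers of $G$ end with $B,E_1,\dots,E_s$, where $B\subseteq M$. Put $B_j=B\cap(C_1\cup\dots\cup C_j)$ and
$$\alpha_j=(C_1\setminus B,\dots,C_j\setminus B,\ B_j,\ C_{j+1},\dots,C_k,\ E_1,\dots,E_s),\qquad 0\le j\le k.$$
For $j<k$, let $\beta_j$ arise from $\alpha_j$ by uniting the blocks $B_j$ and $C_{j+1}$.

**II.** *All $\alpha_j$ and $\beta_j$ are perfect.*

The set $S=\mathrm{pa}_G(B)$ is complete and contains $\mathrm{ne}_F(B)\cap(C_0\cup\dots\cup C_k)$. A component inside $B_j$ has its parents in $S$. A component inside a block $C_i\setminus B$, or equal to $C_i$ with $i>j$ or to $E_i$, has its parents among those of the respective layer of $H$.

There remains a component of $B_j\cup C_{j+1}$ that properly contains $C_{j+1}$. In this case the complete set $\mathrm{pa}_H(C_{j+1})$ meets $B$, so its nodes outside $B$ lie in $S$. Hence all parents of this component lie in $S$.

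**III.** *One has $H[\alpha_j]\approx H$ and $H[\beta_j]\approx H$.*

We use (2). Knots whose body lies outside $C_1\cup\dots\cup C_k$ are the same in all these graphs. Any other knot of $H$ is also a knot of $G$. So its root misses $B$, and its body either lies in $B$ or misses $B$. It is therefore a knot of $H[\alpha_j]$ and of $H[\beta_j]$.

Conversely, a knot of $H[\alpha_j]$ is a knot of $G$ if its body lies in $B_j$, and a knot of $H$ otherwise. Thus $H[\alpha_j]\approx H$ by Theorem 10, and $H[\beta_j]\approx H[\alpha_j]$ by Lemma 11.

The graph $H[\beta_j]$ is larger than both $H[\alpha_j]$ and $H[\alpha_{j+1}]$, so it is reached from each by feasible mergings. Along these sequences the models increase and the first equals the last. By Lemma 11, all the mergings are safe.

We have thus passed from $H=H[\alpha_0]$ to $H[\alpha_k]$, whose layers can be ordered to end with $B,E_1,\dots,E_s$. Repeating the argument makes the graph agree with $G$ on $M$. □

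### A5. Proof of Theorem 14

By Theorem 10, $G\not\approx H$ is witnessed by an adjacency, a complex or a knot present in only one graph. A knot is certified by at most $|N|^2$ cliques, and its absence from the other graph is read off from the components and their parents. So the problem belongs to coNP.

For hardness, take a formula in conjunctive normal form with $m\ge2$ non-empty clauses. We build an undirected graph $F$. Its *main* nodes are the pairs $S_j=\{a_j,b_j\}$ for $j\le m$, one node for each occurrence of a literal, and one more node $v$. All pairs of main nodes are adjacent, except for

- two occurrences in the same clause,
- two occurrences of complementary literals,
- an occurrence in clause $j$ and a node of $S_j$.

Next add paths, each with two new inner nodes, from $a_j$ to $a_{j+1}$ and from $b_j$ to $b_{j+1}$ for $j<m$, from $a_m$ to every occurrence, and from $b_m$ to $v$. These paths form two disjoint trees covering all nodes, which we root at $a_1$ and $b_1$. Every line of the trees is a clique of $F$.

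Put $G=F$, and let $H$ have underlying graph $F$ and the chain $S_1,\,C$, where $C=N\setminus S_1$. Then $G$ and $H$ are LWF equivalent, $\bar H(C)=F$, and $G$ has no knot.

**I.** *If the formula is unsatisfiable, then $G\approx H$.*

Let $\Gamma$ be the core of $(F,S_1)$. We show by induction on $j$ that a line of $\Gamma$ which joins two main nodes and meets $S_j$ must be $a_1-b_1$.

Assume this for all smaller indices. Then every path in $\Gamma$ from $S_1$ to a main node outside $S_1\cup\dots\cup S_j$ meets $S_j$. Hence, for any tight set $Q$ of main nodes that misses $S_1\cup\dots\cup S_{j-1}$,
$$Q\cup S_j\text{ complete in }F\quad\Longrightarrow\quad Q\subseteq S_j.\tag{4}$$

A line of the kind considered lies in a tight set $Q$. This set consists of main nodes, because no inner node has two main neighbours. It is complete in $\Gamma$, so it misses the earlier $S_i$. The nodes $a_j,b_j$ have the same other main neighbours, so (4) gives $Q=S_j$. Finally, $S_1\cup S_j$ is complete and $\partial(S_1\cup S_j)=S_1$, so $j=1$. This completes the induction.

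Any further line of $\Gamma$ between main nodes would lie in a tight set $Q$ consisting of occurrences and possibly $v$. As the formula is unsatisfiable, $Q$ contains no occurrence from some clause $j$. This contradicts (4).

So $\Gamma$ is contained in the two trees together with $a_1-b_1$. A knot of $H$ would have root $S_1$, and would give a path in $\Gamma$ from $a_1$ to $b_1$ through $C$. There is no such path, so $G\approx H$ by Theorem 10.

**II.** *If the formula is satisfiable and $|\mathsf X_i|\ge2$ for all $i$, then $\mathcal F_*(G)\ne\mathcal F_*(H)$.*

Fix a satisfying assignment. Let $K_0$ consist of $v$ and one true occurrence from each clause. It is a clique of $F$, consists of leaves and meets both trees. Label the values of each variable by 0 and 1, using both labels.

Let $p$ be uniform on the configurations in which labels do not decrease along the trees away from the roots, and some node of $K_0$ has label 0. Then $p\in\mathcal F_*(G)$. We apply Lemma 8 to a configuration giving $a_1$ and $b_1$ the label 1. Let $y$ extend it.

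If all nodes of $K_0$ have label 1 in $y$, take $K=K_0$. Let $z$ agree with $y$ on $K$ and have label 0 elsewhere.

Otherwise some node $u$ with label 1 has an immediate successor $w$ in its tree with label 0. Take $K=\{u,w\}$, and let $z$ agree with $y$ on $K$. Give label 1 to all other nodes beyond $u$ in its tree, and label 0 to the rest.

In both cases $K$ is a clique meeting $C$ and $p(z)=0$. Switching the label of any single node of $K$ gives a point of the support. So $p\notin\mathcal F_*(H)$.

Steps I and II reduce unsatisfiability to each of the problems in the theorem. □

## REFERENCES

[1] Y. Anbalagan, H. Huang, S. Lovett, S. Norin, A. Vetta, and H. Wu: Large supports are required for well-supported Nash equilibria. In: Proc. APPROX/RANDOM 2015.

[2] M. Frydenberg: The chain graph Markov property. Scand. J. Statist. 17 (1990), 333–353.

[3] D. Geiger, C. Meek, and B. Sturmfels: On the toric algebra of graphical models. Ann. Statist. 34 (2006), 1463–1492.

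[4] J. A. Haight: Difference covers which have small k-sums for any k. Mathematika 20 (1973), 109–118.

[5] T. Kashimura and A. Takemura: Standard imsets for undirected and chain graphical models. arXiv:1102.2927, 2011.

[6] S. L. Lauritzen: Graphical Models. Clarendon Press, Oxford 1996.

[7] S. L. Lauritzen and T. S. Richardson: Chain graph models and their causal interpretations. J. Roy. Statist. Soc. Ser. B 64 (2002), 321–348.

[8] S. L. Lauritzen and N. Wermuth: Graphical models for associations between variables, some of which are qualitative and some quantitative. Ann. Statist. 17 (1989), 31–57.

[9] J. M. Peña: Faithfulness in chain graphs: the Gaussian case. arXiv:1008.2277, 2010.

[10] J. M. Peña: Towards optimal learning of chain graphs. arXiv:1109.5404, 2011.

[11] A. Roverato: A unified approach to the characterisation of equivalence classes of DAGs, chain graphs with no flags and chain graphs. Scand. J. Statist. 32 (2005), 295–312.

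[12] I. Z. Ruzsa: More differences than multiple sums. arXiv:1601.04146, 2016.

[13] M. Studený: Bayesian networks from the point of view of chain graphs. In: Uncertainty in Artificial Intelligence, Proc. Fourteenth Conference, 1998; arXiv:1301.7414.

[14] M. Studený, A. Roverato, and Š. Štěpánová: Two operations of merging and splitting components in a chain graph. Kybernetika 45 (2009), 208–248.

[15] G. S. Tseitin: On the complexity of derivation in propositional calculus. In: Studies in Constructive Mathematics and Mathematical Logic, Part II (A. O. Slisenko, ed.), Consultants Bureau, New York 1970, pp. 115–125.
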